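# Integer Translations and Dilations of One Function in the Approximation of Functions and Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n\ge 3$. We prove that the functions $g(Ax+b)$, with $A$ a nonsingular integer matrix and $b$ an integer vector, span $L^p(R^n)$ for every nonzero $g\in L^p(R^n)$ if and only if $1<p\le n+1$. For all $n\ge2$ and $1<p<\infty$ we obtain an explicit discrete set of affine maps that serves every nonzero $g$. These results are applied to the approximation of nonlinear functionals and operators.

**Key Words:** Translation and dilation, Integer weights, Operator, Neural network, Hecke operator

**AMS (2020) Subject Classification:** 41A30, 42C30, 47A15, 11F60

## 1 Introduction and Notations

Pinkus [1] determined when the functions $g(Ax+b)$, with $A$ nonsingular and diagonal and $b\in R^n$, span $C(R^n)$. In $L^p(R^n)$, $1<p<\infty$, Harasymiv [2] showed that any nonzero $g$ will do. Jiang and Guo [3] gave another proof of this theorem and used it to carry the operator approximation theorem of Chen and Chen [4] over to compact subsets of $L^p(R^n)$. Operator approximation has since been extended to locally convex input spaces [5] and to neural operators on the whole space [6]. For $p=2$, the subspaces invariant under general groups containing all translations are described in [7]. In all these results the parameters range over a continuum.

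The discrete results known to us put conditions on $g$. Filippov and Oswald [8] and Bui and Laugesen [9] use lattice translations and a sequence of dilations, under hypotheses such as $\int g\neq0$. Freeman and Speegle [10] sample a continuous frame in a Hilbert space, on a set that depends on the frame. Systems of translates such as those of [11], [12], [13] have specially constructed generators. Integer weights were used by Chui and Li [14] for sigmoidal ridge functions on compact sets, and by Mhaskar and Micchelli [15] for periodic functions.

Does the theorem of [2], [3] survive, with no condition on $g$ except $g\ne0$, when all parameters must be integers? Diagonal matrices cannot achieve this (see the remark after Theorem 2.1), so we admit all nonsingular integer matrices. The answer then depends on $p$. For $n\geq3$ it is yes exactly when $1<p\le n+1$. For larger $p$, the inverses of the integer maps work instead. For $n=2$ our answer is incomplete: the range $89/32<p\le3$ is settled only under the Ramanujan–Petersson conjecture.

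Throughout, $n\ge2$, the spaces $L^p(R^n)$ are real, and $1/p+1/q=1$. A system *spans* a space if its linear span is dense. We write $\langle y\rangle=1+|y|$ and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$, and $e_1,\dots,e_n$ is the standard basis.

Let $\mathcal M_n$ be the set of nonsingular integer matrices of order $n$. An *integer map* is a map $x\mapsto Ax+b$ with $A\in\mathcal M_n$ and $b\in Z^n$. For $g\in L^p(R^n)$ put

$$T_Z[g]=\overline{\operatorname{span}}\{g(Ax+b):A\in\mathcal M_n,\ b\in Z^n\}.$$

Finally, let $\sigma_n=1/2$ for $n\ge3$, let $\sigma_2=25/64$, and put $p^*(n)=n+2\sigma_n$. Thus $p^*(n)=n+1$ for $n\ge3$, and $p^*(2)=89/32$.

## 2 Theorems on Approximating Functions

**Theorem 2.1** *Let $n\ge3$ and $1\le p<\infty$. Then $T_Z[g]=L^p(R^n)$ for every nonzero $g\in L^p(R^n)$ if and only if $1<p\le n+1$. For $n=2$ this property holds when $1<p\le 89/32$, and fails when $p=1$ or $p>3$.*

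**Remark** No discrete set of diagonal matrices has this property, even with all real translations. Indeed, suppose that the vectors $(|a_{11}|,\dots,|a_{nn}|)$ miss a neighbourhood of some $a\in(0,\infty)^n$. Take nonzero Schwartz functions $g,h$ whose Fourier transforms are supported close to $\pm(1,\dots,1)$ and $\pm a$ respectively. Then $h$ annihilates every $g(Ax+b)$. The same example shows that $n=1$ must be excluded.

We prove the positive half in a stronger form.

**Theorem 2.2** *Let $1<p<\infty$, and let $\mathcal P$ be an infinite set of primes. Suppose that $g\in L^p(R^n)$ is nonzero and*

$$\int_{|y|>R}|g(y)|^p\,dy=o\big(R^{\,p^*(n)-p}\big),\qquad R\to\infty. \tag{2.1}$$

*Then the functions $g(Ax+b)$ with $A\in\mathcal M_n$, $\det A\in\mathcal P$ and $b\in Z^n$ span $L^p(R^n)$.*

Condition (2.1) is automatic for $p\le p^*(n)$. For larger $p$ it holds, for instance, if $g(y)=O(1/|y|)$ at infinity.

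The proof compares a sum over integer maps with an integral over a group. It uses the unfolding familiar from lattice point counting [16], and is in the spirit of the irreducibility theorems for lattices in [17], [18].

Let $\ell$ be a prime. Let $L\subset R^n$ be a random lattice of covolume one, with the $SL_n(R)$-invariant distribution, and let $L'$ be a uniformly chosen sublattice of index $\ell$. The pairs $(L,L')$ form a homogeneous space of $SL_n(R)$, which carries only one invariant probability measure. Hence $L'$ has the invariant distribution on lattices of covolume $\ell$, and, given $L'$, the lattice $L$ is uniform among its superlattices of index $\ell$.

We quote the following bound for Hecke operators.

**Lemma 2.3** [19], [20], [21] *If $f$ is a square integrable function of mean zero on the space of lattices of covolume one, then*

$$\big\|E[f(\ell^{-1/n}L')\mid L]\big\|_2\le C_n\,\ell^{-\sigma_n}\|f\|_2 .$$

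For $n\ge3$ this is due to Clozel, Oh and Ullmo. For $n=2$ the exponent is $1/2-\theta$, where $\theta=7/64$ is the Kim–Sarnak bound towards the Ramanujan–Petersson conjecture.

Let $G$ be the group of affine maps $s(x)=Sx+c$ with $\det S=1$, and let $\Gamma$ be the subgroup of integer maps in $G$. The group $G$ is unimodular, and we normalize its Haar measure so that $X=G/\Gamma$ has measure one. We identify $s\Gamma$ with the translated lattice $s(Z^n)$.

Let $M_\ell$ be the set of integer maps of determinant $\ell$. The correspondence $\gamma\Gamma\mapsto\gamma(Z^n)$ identifies $M_\ell/\Gamma$ with the set of cosets in $Z^n$ of the sublattices of index $\ell$. Let $m_\ell$ be their number, and put

$$a_\ell(z)=(\ell z_1,z_2,\dots,z_n).$$

**Lemma 2.4** *Let $1<p<\infty$ and let $K\subset G$ be compact. There is a constant $C$, independent of $\ell$, such that for all $f_1\in L^p(G)$ and $f_2\in L^q(G)$ vanishing outside $K$,*

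$$\Big|\frac1{m_\ell}\sum_{\gamma\in M_\ell}\int_Gf_1(s)f_2(a_\ell^{-1}s\gamma)\,ds-\int_Gf_1\int_Gf_2\Big|\le C\ell^{-2\sigma_n/\max(p,q)}\|f_1\|_p\|f_2\|_q. \tag{2.2}$$

**Proof** For a function $F$ on $X$ define

$$HF(s\Gamma)=\frac1{m_\ell}\sum_{\gamma\in M_\ell/\Gamma}F(a_\ell^{-1}s\gamma\Gamma).$$

(For Hecke operators of this kind see also [22].) Thus $HF(L+y)$ is the average of $F(a_\ell^{-1}(L'+b+y))$ over $L'$ and over $b\in L/L'$. The operator $H$ is positive and preserves constants and integrals, so it is a contraction on $L^1(X)$ and on $L^\infty(X)$. We claim that

$$\|HF\|_2\le C\ell^{-\sigma_n}\|F\|_2\qquad\text{if }\int_XF=0. \tag{2.3}$$

Denote dual lattices by a star, so that $L^*\subset L'^*$. Expand

$$F(a_\ell^{-1}(L'+y))=\sum_{\xi\in L'^*}c(L',\xi)e^{2\pi i\xi\cdot y},\qquad \|F\|_2^2=E\sum_{\xi\in L'^*}|c(L',\xi)|^2 .$$

Averaging over $b$ keeps exactly the frequencies in $L^*$. Therefore

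$$\|HF\|_2^2=E\sum_{\xi\in L^*}\big|E[c(L',\xi)\mid L]\big|^2 .$$

Since $\ell^{1/n}a_\ell^{-1}\in SL_n(R)$, Lemma 2.3 bounds the term $\xi=0$ by $C\ell^{-2\sigma_n}\|F\|_2^2$.

For $\xi\ne0$ let $I_\xi$ be the indicator of the event $L^*\cap R\xi=L'^*\cap R\xi$. Given $L'$ and $\xi\in L'^*$, this event says that a fixed primitive vector of $L'^*$ lies in a random sublattice of index $\ell$. Its probability is $(\ell^{n-1}-1)/(\ell^n-1)<1/\ell$. By Jensen's inequality,

$$E\sum_{0\neq\xi\in L^*}\big|E[c(L',\xi)I_\xi\mid L]\big|^2\le E\sum_{0\ne\xi\in L'^*}|c(L',\xi)|^2I_\xi\le\ell^{-1}\|F\|_2^2 .$$

Now fix $L$ and $0\ne\xi\in L^*$, and let $\xi_0$ generate $L^*\cap R\xi$. If $I_\xi=0$, then $L'^*=L^*+Z\xi_0/\ell$. This leaves one choice of $L'$ out of more than $\ell$, so the Cauchy–Schwarz inequality gives

$$\big|E[c(L',\xi)(1-I_\xi)\mid L]\big|^2\le\ell^{-1}E\big[|c(L',\xi)|^2\mid L\big].$$

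The expected sum of these terms is again at most $\ell^{-1}\|F\|_2^2$. As $\sigma_n\le1/2$, (2.3) follows.

By the Riesz–Thorin theorem, the operator $F\mapsto HF-\int F$ has norm at most $C\ell^{-2\sigma_n/\max(p,q)}$ on $L^q(X)$.

Put $F_i(s\Gamma)=\sum_{\gamma\in\Gamma}f_i(s\gamma)$. Each coset meets $K$ in at most $\#(\Gamma\cap K^{-1}K)$ points, so $\|F_1\|_p\le C\|f_1\|_p$ and $\|F_2\|_q\le C\|f_2\|_q$. By unfolding, the left side of (2.2) equals $|\int_XF_1\cdot(HF_2-\int F_2)|$. Hölder's inequality completes the proof.

We take Borel representatives of $g\in L^p(R^n)$ and $h\in L^q(R^n)$. For a compact set $K\subset G$ put

$$g^\sharp(y)=\Big(\int_K|g(s^{-1}y)|^pds\Big)^{1/p},\qquad h^\sharp(y)=\Big(\int_K|h(s^{-1}y)|^qds\Big)^{1/q}.$$

Then

$$g^\sharp(y)^p\le C\langle y\rangle^{-n}\int_{C^{-1}\langle y\rangle\le\langle x\rangle\le C\langle y\rangle}|g(x)|^pdx, \tag{2.4}$$

and likewise for $h^\sharp$.

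To see this, write $s^{-1}y=Sy+c$, where $S$ and $c$ range over compact sets $K_1$ and $K_2$, and Haar measure is a multiple of $dS\,dc$. Clearly $\langle Sy+c\rangle$ is comparable to $\langle y\rangle$. If $|y|\le1$, integrate first in $c$. If $|y|>1$, write $y=|y|ke_1$ with $k\in SO(n)$ and integrate first in $S$. The map $S\mapsto Se_1$ is a submersion, so it carries Haar measure on the compact set $K_1SO(n)$ to a measure with bounded density. Dilation by $|y|$ supplies the factor $|y|^{-n}$.

**Lemma 2.5** *If $1<p<\infty$, $g$ satisfies (2.1) and $h\in L^q(R^n)$, then*

$$\ell^{-2\sigma_n/\max(p,q)}\int_{R^n}g^\sharp(a_\ell z)h^\sharp(z)\,dz=o(1/\ell),\qquad\ell\to\infty.$$

**Proof** Let $E_j=\{y:2^j\le\langle y\rangle<2^{j+1}\}$ for $j\ge0$. By (2.4) and (2.1) we have $g^\sharp\le2^{-jn/p}u_j$ and $h^\sharp\le2^{-jn/q}v_j$ on $E_j$, where

$$\sum_j u_j^p<\infty,\qquad \sum_jv_j^q<\infty,\qquad \sum_{j\ge m}u_j^p=o\big(2^{m(n+2\sigma_n-p)}\big).$$

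If $z\in E_k$, then $a_\ell z\in E_{k+m}$ for some $m$ with $1\le2^m<2\ell$. For given $k$ and $m$ these points $z$ form a set of measure at most $C\ell^{-1}2^{k+m}2^{k(n-1)}$. So the integral is at most

$$\frac C\ell\sum_{1\le2^m<2\ell}2^{m(1-n/p)}\sum_{k\ge0}u_{k+m}v_k\le\frac {C'}\ell\sum_{1\le 2^m<2\ell}2^{m(1-n/p)}\Big(\sum_{j\ge m}u_j^p\Big)^{1/p}.$$

If $p<2$, the last sum is bounded, because $p<n$. If $p\ge2$, its $m$-th term is $o(2^{2\sigma_nm/p})$, so the sum is $o(\ell^{2\sigma_n/p})$. The lemma follows in both cases.

For $\alpha\in C_c^\infty(G)$ we use the Gårding vector $g_\alpha(y)=\int_G\alpha(s)g(s^{-1}y)\,ds$.

**Lemma 2.6** *Let $1<p<\infty$ and let $g\in L^p(R^n)$ be nonzero. The space $W_g=\{g_\alpha:\alpha\in C_c^\infty(G)\}$ consists of bounded smooth functions, is invariant under composition with elements of $G$, and contains a nonzero integrable function.*

**Proof** By (2.4), every element of $W_g$ is $O(\langle y\rangle^{-n/p})$. For $t\in G$ we have

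$$g_\alpha(ty)=\int_G\alpha(ts)g(s^{-1}y)\,ds,$$

which gives invariance and smoothness. Differentiating along translations and shears, we find that $W_g$ is also invariant under $\partial_j$, and under $y_i\partial_j$ for $i\ne j$.

An approximate identity on $G$ gives a nonzero $w\in W_g$. Put $u=\partial_1^{n+1}\partial_2^{n+1}w\in W_g$. Each $\partial_j$ is injective on $W_g$, whose elements vanish at infinity, so $u\ne0$. The functions

$$y_1^{n+1}u=(y_1\partial_2)^{n+1}\partial_1^{n+1}w,\qquad y_i^{n+1}u=(y_i\partial_1)^{n+1}\partial_2^{n+1}w\quad(i\ne1)$$

belong to $W_g$, and so are bounded. Thus $u=O(\langle y\rangle^{-n-1})$.

**Proof of Theorem 2.2** Suppose that the system does not span $L^p(R^n)$. Then there is a nonzero $h\in L^q(R^n)$ with

$$\int g(\gamma x)h(x)\,dx=0\qquad(\gamma\in M_\ell,\ \ell\in\mathcal P). \tag{2.5}$$

Let $\alpha,\beta\in C_c^\infty(G)$, let the compact set $K$ contain their supports, and let $\ell\in\mathcal P$. For each $z\in R^n$ apply Lemma 2.4 to

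$$f_1(s)=\alpha(s)g(s^{-1}a_\ell z),\qquad f_2(s)=\beta(s)h(s^{-1}z),$$

and then integrate in $z$. Only the finitely many $\gamma\in M_\ell\cap K^{-1}a_\ell K$ contribute. For fixed $s$ and $\gamma$, the substitution $x=\gamma^{-1}s^{-1}a_\ell z$ has Jacobian one, and (2.5) gives

$$\int g(s^{-1}a_\ell z)\,h(\gamma^{-1}s^{-1}a_\ell z)\,dz=\int g(\gamma x)h(x)\,dx=0.$$

The same integral with absolute values is at most $\|g\|_p\|h\|_q$, so Fubini's theorem applies. The first term in (2.2) therefore integrates to zero, and

$$\Big|\int g_\alpha(a_\ell z)h_\beta(z)\,dz\Big|\le C\ell^{-2\sigma_n/\max(p,q)}\int g^\sharp(a_\ell z)h^\sharp(z)\,dz=o(1/\ell)$$

by Lemma 2.5. Substituting $y=a_\ell z$, we obtain for all $u\in W_g$ and $v\in W_h$

$$\int u(y)\,v(y_1/\ell,y_2,\dots,y_n)\,dy\to0\qquad(\ell\to\infty,\ \ell\in\mathcal P). \tag{2.6}$$

By Lemma 2.6 we may choose $u$ and $v$ nonzero and integrable. Their Fourier transforms are continuous, and $SL_n(R)$ is transitive on nonzero vectors. After composing each of them with a suitable linear map in $G$, we may assume that $\hat u(-e_2)\ne0$ and $\hat v(e_2)\ne0$.

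Apply (2.6) to $u$ and $v(\cdot+c)$. Dominated convergence gives

$$\int u(y)\,v\big((0,y_2,\dots,y_n)+c\big)\,dy=0\qquad(c\in R^n).$$

Multiplying by $e^{-2\pi ic_2}$ and integrating in $c$, we get $\hat u(-e_2)\hat v(e_2)=0$. This contradiction proves Theorem 2.2.

We turn to the negative half, which holds even when all real translations are allowed.

**Theorem 2.7** *Let $n+1<p<\infty$. There is a dense set of functions $g\in L^p(R^n)$ for which the system $\{g(Ax+b):A\in\mathcal M_n,\ b\in R^n\}$ does not span $L^p(R^n)$.*

We construct $g$ together with an annihilator $h$ by successive corrections, following the scheme of S. Brown [23]. Each correction is spread over many distant copies, a device used for $p>2$ in [12]. Until the end of the proof, $p>n+1$.

Let $\mathcal E$ be the space of real Schwartz functions with compactly supported Fourier transform, and let $\tau_af=f(\cdot-a)$. For finitely many distinct points $a_k$ and functions $f_k\in L^r(R^n)$, $1\le r<\infty$, approximation by compactly supported functions gives

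$$\lim_{t\to\infty}\Big\|\sum_k\tau_{ta_k}f_k\Big\|_r^r=\sum_k\|f_k\|_r^r. \tag{2.7}$$

Define

$$[g,h](A,b)=\int g(Ax+b)h(x)\,dx,\qquad A\in\mathcal M_n,\ b\in R^n.$$

Then $|[g,h]|\le\|g\|_p\|h\|_q$, and

$$[\tau_ag,\tau_ch](A,\cdot)=\tau_{a-Ac}\,[g,h](A,\cdot). \tag{2.8}$$

If $g,h\in\mathcal E$, then $[g,h](A,\cdot)\in\mathcal E$.

Put $\omega=2^{1/n}$ and $z_j=(1,\omega,\dots,\omega^{j-1},0,\dots,0)$ for $1\le j\le n$. The numbers $1,\omega,\dots,\omega^{n-1}$ are linearly independent over $Q$. Hence knowing $Az_j$ is the same as knowing the first $j$ columns of $A\in\mathcal M_n$.

A *block of level $j$* is a function

$$\varphi(A,b)=[g_{Az_j},h](A,b),\qquad h\in\mathcal E,\quad g_y\in\mathcal E\ \ (y\in\mathcal M_nz_j),$$

whose *cost* $\|h\|_q(\sum_y\|g_y\|_p^p)^{1/p}$ is finite. Let $\|\varphi\|_*$ be the infimum of the total cost over all representations of $\varphi$ as a finite sum of blocks. This quantity is subadditive and homogeneous, and $|\varphi|\le\|\varphi\|_*$ everywhere. Moreover,

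$$\|1_{\{Az_j=y\}}\varphi\|_*\le\|\varphi\|_*. \tag{2.9}$$

Indeed, in a block of level at least $j$ this multiplication replaces some of the functions $g_{y'}$ by zero. It turns a block of lower level into a block of level $j$ that uses just one of them, once.

Given $h\in\mathcal E$, choose a real even Schwartz function $\kappa$ on $R$ such that $\hat\kappa(\xi_j)=1$ for all $\xi\in\operatorname{supp}\hat h$ and all $j$. Put

$$P_wg(y)=\int_Rg(y+rw)\kappa(r)\,dr,\qquad D_R(g)=\Big(\sum_{w\in Z^n,\ |w|>R}\|P_wg\|_p^p\Big)^{1/p}.$$

**Lemma 2.8** *Let $g,h\in\mathcal E$. Then $D_0(g)<\infty$. If $R_1,\dots,R_n\ge0$ and $\mathcal F=\{A\in\mathcal M_n:|Ae_j|\le R_j\text{ for all }j\}$, then*

$$\|1_{\mathcal F^c}[g,h]\|_*\le\|h\|_q\sum_{j=1}^nD_{R_j}(g)\prod_{i<j}(2R_i+1)^{n/p}. \tag{2.10}$$

*In particular, $\|[g,h]\|_*<\infty$.*

**Proof** On a line parallel to $w$, the operator $P_w$ is convolution with $|w|^{-1}\kappa(\cdot/|w|)$. Young's inequality on each such line gives

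$$\|P_wg\|_p^p\le|w|^{1-p}\|\kappa\|_p^p\int_{w^\perp}\Big(\int_R|g(y+rw/|w|)|\,dr\Big)^pdy\le C|w|^{1-p}.$$

This is summable over $Z^n\setminus\{0\}$, because $p>n+1$.

We have $P_wg\in\mathcal E$ and $h=\int\kappa(r)\tau_{re_j}h\,dr$. Therefore $[g,h](A,b)=[P_{Ae_j}g,h](A,b)$ for every $j$. Split $\mathcal F^c$ according to the first index $j$ with $|Ae_j|>R_j$. The restriction of $[g,h]$ to the $j$-th part is then a block of level $j$. It uses only the functions $P_wg$ with $|w|>R_j$, each at most $\prod_{i<j}(2R_i+1)^n$ times. This proves (2.10). Taking all $R_j=0$ gives the last assertion.

The set $\mathcal F$ is finite. By choosing $R_1,\dots,R_n$ large, one after another, we can make the right side of (2.10) as small as we please for any finite collection of pairs $g,h$.

To treat a single matrix we use a norm of Figà-Talamanca's type [24]. For $\psi\in\mathcal E$ let $\nu(\psi)$ be the infimum of $\sum\|g_k\|_p\|h_k\|_q$ over all finite representations $\psi=\sum g_k*h_k$ with $g_k,h_k\in\mathcal E$. Since

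$$g*h(b)=\int g(Ax+b)\,|\det A|\,h(-Ax)\,dx,$$

blocks of level $n$ give

$$\|1_{\{A\}}\varphi\|_*\le|\det A|^{1/p}\,\nu(\varphi(A,\cdot))\qquad\text{whenever }\varphi(A,\cdot)\in\mathcal E. \tag{2.11}$$

**Lemma 2.9** *Let $\psi\in\mathcal E$.*

1. *For finitely many distinct points $a_k$ and real numbers $c_k$,*
$$\limsup_{t\to\infty}\nu\Big(\sum_kc_k\tau_{ta_k}\psi\Big)\le C_\psi\Big(\sum_k|c_k|^p\Big)^{1/p}.$$
2. *If $a_1,a_2,\ldots\in R^n$ are linearly independent over $Q$, then*
$$\lim_{J\to\infty}\limsup_{t\to\infty}\nu\Big(J^{-1/p}\sum_{i=1}^J\tau_{ta_i}\psi\Big)=0.$$

**Proof** Choose $\chi\in\mathcal E$ with $\psi*\chi=\psi$. The sum in part 1 is unchanged by convolution with $\chi$, so part 1 follows from (2.7).

For part 2, fix $d\ge1$ and let $J>2d+1$. For $S\subset\{1,\dots,J\}$ write $a_S=\sum_{i\in S}a_i$, and put

$$u=\sum_{|S|=d+1}\tau_{ta_S}\psi,\qquad v=\binom{J-1}{d}^{-1}\sum_{|S'|=d}\tau_{-ta_{S'}}\chi .$$

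Group the terms of $u*v$ according to $U=S\setminus S'$ and $U'=S'\setminus S$:

$$u*v=\sum_{r=0}^d\frac{\binom{J-2r-1}{d-r}}{\binom{J-1}{d}}\sum_{\substack{|U|=r+1,\ |U'|=r\\ U\cap U'=\emptyset}}\tau_{t(a_U-a_{U'})}\psi .$$

The term $r=0$ is $\sum_i\tau_{ta_i}\psi$. For $r\ge1$ the coefficient is $O_d(J^{-r})$, and the points $a_U-a_{U'}$ are distinct and at most $J^{2r+1}$ in number. By part 1, the upper limit in $t$ of $\nu$ of this term is $O(J^{-r+(2r+1)/p})$. This is $o(J^{1/p})$, because $p>2$.

By (2.7),

$$\lim_{t\to\infty}\frac{\|u\|_p\|v\|_q}{\|\psi\|_p\|\chi\|_q}=\binom J{d+1}^{1/p}\binom Jd^{1/q}\binom{J-1}d^{-1}\sim\Big(\frac J{d+1}\Big)^{1/p}\qquad(J\to\infty).$$

So the iterated upper limit in part 2 is at most $(d+1)^{-1/p}\|\psi\|_p\|\chi\|_q$. Since $d$ is arbitrary, it is zero.

**Lemma 2.10** *Let $g,h\in\mathcal E$ satisfy $\|[g,h]\|_*<\epsilon$, and let $\delta>0$. Then there are $g',h'\in\mathcal E$ with*

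$$\|g'-g\|_p^p<\epsilon,\qquad\|h'-h\|_q^q<\epsilon,\qquad\|h'\|_q\ge\tfrac12\|h\|_q,\qquad\|[g',h']\|_*<\delta .$$

**Proof** Write $[g,h]$ as a sum of blocks of total cost less than $\epsilon$, and keep only finitely many of the functions $g_y$ in each block. This gives

$$[g,h]=\rho+\sum_{k=1}^m\varphi_k,\qquad\|\rho\|_*<\delta/2,\qquad\varphi_k(A,b)=[g_{k,A\zeta_k},h_k](A,b).$$

Here $\zeta_k\in\{z_1,\dots,z_n\}$, and only finitely many $g_{k,y}$ are nonzero. Sums over $k,y$ below run over these. After dropping zero blocks and rescaling, we may assume

$$\|h_k\|_q^q=\sum_y\|g_{k,y}\|_p^p=c_k,\qquad c:=\sum_kc_k<\epsilon .$$

All the vectors $y$, $\zeta_k$ and $A\zeta_k$ are nonzero elements of $Q(\omega)^n$. Choose real numbers $s_{ki}$ ($1\le k\le m$, $i\ge1$) that are linearly independent over $Q(\omega)$. Put $g'=g-\tilde g$ and $h'=h+\tilde h$, where

$$\tilde g=J^{-1/p}\sum_{k,y}\sum_{i=1}^J\tau_{ts_{ki}y}\,g_{k,y},\qquad\tilde h=J^{-1/q}\sum_k\sum_{i=1}^J\tau_{ts_{ki}\zeta_k}h_k .$$

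For fixed $J$ and $t\to\infty$, (2.7) gives $\|\tilde g\|_p^p\to c$, $\|\tilde h\|_q^q\to c$ and $\|h'\|_q^q\to\|h\|_q^q+c$. Thus the first three assertions hold for large $t$. For the fourth we choose $\mathcal F$, then $J$, then $t$.

Fix one $\kappa$ that serves $h$ and all the $h_k$, and hence also $h'$. For fixed $J$ we have

$$\|P_wg'\|_p^p\le C_J\Big(\|P_wg\|_p^p+\sum_{k,y}\|P_wg_{k,y}\|_p^p\Big)$$

uniformly in $t$. By (2.7) and dominated convergence,

$$\lim_{t\to\infty}D_R(g')^p=D_R(g)^p+\sum_{k,y}D_R(g_{k,y})^p .$$

This limit does not depend on $J$. By Lemma 2.8 we can therefore fix a finite set $\mathcal F$ such that

$$\limsup_{t\to\infty}\|1_{\mathcal F^c}[g',h']\|_*<\delta/8\quad\text{for every }J, \tag{2.12}$$

and also

$$\|1_{\mathcal F^c}[g,h]\|_*+\sum_{k,y}\|1_{\mathcal F^c}[g_{k,y},h_k]\|_*<\delta/8 .$$

By (2.9), the last inequality implies $\|1_{\mathcal F^c}\rho\|_*<\delta/8$. Hence

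$$\|1_{\mathcal F}\rho\|_*<5\delta/8. \tag{2.13}$$

Now fix $A\in\mathcal F$ and consider, at this matrix, the identity

$$[g',h']-\rho=-[\tilde g,h]+[g,\tilde h]-\Big([\tilde g,\tilde h]-\sum_k\varphi_k\Big).$$

We show that for each of the three terms the upper limit of $\nu$ as $t\to\infty$ tends to zero as $J\to\infty$. For the first term this follows from (2.8) and part 2 of Lemma 2.9. For the second, part 1 gives the bound $O(J^{1/p-1/q})$. For the third, (2.8) gives

$$[\tilde g,\tilde h](A,\cdot)=\sum_{k,y,k'}\frac1J\sum_{i,i'=1}^J\tau_{t(s_{ki}y-s_{k'i'}A\zeta_{k'})}\,[g_{k,y},h_{k'}](A,\cdot).$$

By the independence of the $s_{ki}$, the shift vanishes exactly when $(k,i)=(k',i')$ and $y=A\zeta_k$. These terms add up to $\sum_k\varphi_k(A,\cdot)$. For fixed $k,y,k'$, a nonzero shift determines the set $\{s_{ki},s_{k'i'}\}$, so it comes from at most two pairs $(i,i')$. Part 1 of Lemma 2.9 therefore bounds the remaining terms by $O(J^{2/p-1})$.

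Since $\mathcal F$ is finite, (2.11) gives $\|1_{\mathcal F}([g',h']-\rho)\|_*<\delta/4$ if first $J$ and then $t$ is taken large enough. Together with (2.12) and (2.13), this proves the lemma.

**Proof of Theorem 2.7** Let $g_0\in\mathcal E$ and $\eta>0$. By Lemma 2.8 and scaling, there is a nonzero $h_0\in\mathcal E$ with $\|[g_0,h_0]\|_*<\epsilon_0:=\eta^p$. Choose $\epsilon_k>0$ such that

$$\sum_{k\ge1}\epsilon_k^{1/p}<\eta,\qquad\sum_{k\ge1}\epsilon_k^{1/q}<\tfrac12\|h_0\|_q .$$

For $k=0,1,\dots$, apply Lemma 2.10 to $g_k,h_k$ with $\epsilon=\epsilon_k$ and $\delta=\epsilon_{k+1}$, and call the result $g_{k+1},h_{k+1}$. Then $g_k\to g$ in $L^p$ and $h_k\to h$ in $L^q$, with

$$\|g-g_0\|_p<2\eta,\qquad\|h\|_q\ge\|h_1\|_q-\sum_{k\ge1}\epsilon_k^{1/q}>0 .$$

Since $|[g_k,h_k]|<\epsilon_k$ everywhere, $[g,h]=0$. So $h$ annihilates the whole system. As $\mathcal E$ is dense in $L^p(R^n)$, Theorem 2.7 follows.

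**Proof of Theorem 2.1** Theorem 2.2 covers $1<p\le p^*(n)$, and Theorem 2.7 covers $p>n+1$. For $p=1$, take any nonzero $g$ with $\int g=0$.

The Ramanujan–Petersson conjecture would give Lemma 2.3 with $\sigma_2=1/2$. The same proof would then give the range $1<p\le n+1$ for $n=2$ as well.

To cover every exponent, let $\Lambda(n,p)$ be the set of integer maps if $p\le p^*(n)$, and the set of their inverses if $p>p^*(n)$. Both sets are closed and discrete in the affine group.

**Theorem 2.11** *Let $1<p<\infty$ and let $g\in L^p(R^n)$ be nonzero. Then $\{g\circ\gamma:\gamma\in\Lambda(n,p)\}$ spans $L^p(R^n)$. For every compact $V\subset L^p(R^n)$ and $\epsilon>0$, there are $\gamma_1,\dots,\gamma_N\in\Lambda(n,p)$ and bounded linear functionals $c_1,\dots,c_N$ such that*

$$\Big\|f-\sum_{i=1}^Nc_i(f)\,g\circ\gamma_i\Big\|_p<\epsilon\qquad\text{for all }f\in V.$$

**Proof** For the first assertion we need only consider $p>p^*(n)$, in which case $q<2<p^*(n)$. Suppose that a nonzero $h\in L^q$ annihilates $g\circ\gamma^{-1}$ for every integer map $\gamma$. By a change of variables, $g$ annihilates every $h\circ\gamma$. These functions span $L^q$ by Theorem 2.2, so $g=0$, a contradiction.

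Averaging over finitely many small dyadic cubes gives finite rank contractions that converge strongly to the identity, and hence uniformly on $V$. So there are bounded functionals $d_j$ and functions $f_j$ with $\|f-\sum_{j\le m}d_j(f)f_j\|_p<\epsilon/2$ on $V$. It remains to approximate each $f_j$ closely enough by a linear combination of the $g\circ\gamma$.

## 3 Approximating Functionals and Operators

We now pass from functions to functionals and operators, along the route of [3], [4]. In this section all exponents lie in $(1,\infty)$, all dimensions are at least two, and $\phi\in C(R)$ is not a polynomial.

**Lemma 3.1** [25] *If $K\subset R^m$ is compact, the functions $\phi(\lambda\cdot x+\theta)$, with $\lambda\in R^m$ and $\theta\in R$, span $C(K)$.*

Given $g\in L^q(R^n)$ and invertible affine maps $\gamma_1,\dots,\gamma_m$, we measure an input $u\in L^p(R^n)$ by

$$\mathbf x(u)=\Big(\int u(x)g(\gamma_1x)\,dx,\ \dots,\ \int u(x)g(\gamma_mx)\,dx\Big). \tag{3.1}$$

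**Theorem 3.2** *Let $V\subset L^p(R^n)$ be compact, let $F\in C(V)$, and let $g\in L^q(R^n)$ be nonzero. For every $\epsilon>0$ there are $\gamma_1,\dots,\gamma_m\in\Lambda(n,q)$, vectors $\lambda_k\in R^m$ and real numbers $c_k,\theta_k$ such that*

$$\Big|F(u)-\sum_{k=1}^Mc_k\,\phi(\lambda_k\cdot\mathbf x(u)+\theta_k)\Big|<\epsilon\qquad\text{for all }u\in V.$$

**Proof** By Theorem 2.11, the functionals $u\mapsto\int u\cdot(g\circ\gamma)$, $\gamma\in\Lambda(n,q)$, separate the points of $V$. By the Stone–Weierstrass theorem, a polynomial in finitely many of them approximates $F$ within $\epsilon/2$. Apply Lemma 3.1 to this polynomial on the compact set $\mathbf x(V)$.

**Theorem 3.3** *Let $V\subset L^{p_1}(R^{n_1})$ be compact and let $T:V\to L^{p_2}(R^{n_2})$ be continuous. Let $g_1\in L^{q_1}(R^{n_1})$ and $g_2\in L^{p_2}(R^{n_2})$ be nonzero. For every $\epsilon>0$ there are $\gamma_1,\dots,\gamma_m\in\Lambda(n_1,q_1)$, $\mu_1,\dots,\mu_N\in\Lambda(n_2,p_2)$, vectors $\lambda_{ik}\in R^m$ and real numbers $c_{ik},\theta_{ik}$ such that*

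$$\Big\|T(u)-\sum_{i=1}^N\sum_{k=1}^Mc_{ik}\,\phi(\lambda_{ik}\cdot\mathbf x(u)+\theta_{ik})\;g_2\circ\mu_i\Big\|_{p_2}<\epsilon\qquad\text{for all }u\in V, \tag{3.2}$$

*where $\mathbf x(u)$ is given by (3.1) with $g=g_1$.*

**Proof** Apply Theorem 2.11 to the compact set $T(V)$. It gives maps $\mu_i$ and functionals $c_i$ such that

$$\Big\|T(u)-\sum_ic_i(T(u))\,g_2\circ\mu_i\Big\|_{p_2}<\epsilon/2\qquad(u\in V).$$

Put $B=\sum_i\|g_2\circ\mu_i\|_{p_2}$. By Theorem 3.2, approximate each continuous functional $c_i\circ T$ within $\epsilon/(2B)$. Collect all the maps $\gamma_j$ that occur into one list, and pad the vectors and sums with zeros. The triangle inequality gives (3.2).

The network in (3.2) reads only the input $u$, whereas the functionals in [3, Theorem 3.7] are evaluated at $T(u)$. The proof uses nothing about the two families of maps except that the corresponding systems span. So if $g_1$ and $g_2$ satisfy (2.1) in their respective spaces, integer maps suffice for all exponents. For arbitrary $g_1$ and $g_2$ we have the following exact result.

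**Theorem 3.4** *Let $n_1,n_2\ge3$. Inequality (3.2) can be achieved with integer maps $\gamma_j$ and $\mu_i$, for all $V,T,\epsilon$ and all nonzero $g_1,g_2$, if and only if*

$$p_1\ge1+\frac1{n_1}\qquad\text{and}\qquad p_2\le n_2+1 .$$

**Proof** The first inequality means that $q_1\le n_1+1$, so sufficiency is contained in Theorem 3.3.

If $p_2>n_2+1$, take a nonzero $g_2$ from Theorem 2.7, and let $T$ be constant with value outside $T_Z[g_2]$. Then (3.2) fails for small $\epsilon$.

If $q_1>n_1+1$, Theorem 2.7 gives a nonzero $g_1\in L^{q_1}$ and a nonzero $u_0\in L^{p_1}$ that annihilates $g_1\circ\gamma$ for every integer map $\gamma$. Every network in (3.2) then takes the same value at $0$ and at $u_0$. So (3.2) fails for small $\epsilon$ when $V=\{0,u_0\}$ and $T(0)\ne T(u_0)$.
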